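# Density Synchronization from Life Tables: Minimax Rates and the Value of a Third Census

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The quantile-synchronized density summarizes a population of cohorts by averaging their quantile functions. Its theory assumes exact lifetimes, whereas biodemographic experiments count deaths at finitely many census ages. We determine the minimax $L^2$ risk for $n$ cohorts of size $m$ with $J$ censuses per cohort. The cohort densities on $[0,1]$ are assumed to be bounded above and below and Hölder of order $\beta\in(0,1]$, and the synchronized density is Hölder of order $s\ge1$. Upper and lower bounds match up to constants for all $n,m,J$, except for a logarithmic gap when $\beta=1/2$ and $J\geq3$. If $\beta>1/2$ and $m\ge n^{1/s}$, three randomized censuses per cohort give the rate $n^{-1/2}$, the same as exact lifetimes. With two censuses, no design improves on $n^{-s/(2s+1)}$, even if it is adaptive and the cohorts are arbitrarily large. A fixed schedule shared by all cohorts leaves an error of order $J^{-(1+\beta)s/(s+1)}$. The three-census estimate rests on a telescoping identity for cotangents of transformed counts.

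**Key words:** Adaptive design; age-at-death; hazard rate; life table; minimax lower bound; quantile synchronization; Wasserstein barycenter

## 1 Introduction

When survival is studied in many cohorts, each cohort has its own density of age-at-death. Zhang and Müller (2011) proposed to summarize these by the density whose quantile function is the mean of the cohort quantile functions. For a twice differentiable target and exact lifetimes from $n$ cohorts of size $m\gg n$, they obtained the rate $n^{-1/3}$ in the sup norm.

Their main application has a different kind of data. In 54 cages of Mexican fruit flies, deaths were counted daily for 174 days, on the same schedule in every cage. Such counts give the empirical distribution function at prescribed ages, but synchronization needs the ages at prescribed quantile levels. We ask how many counts are required, and how much can be gained by choosing their timing.

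The answer is simplest in the setting closest to theirs: Lipschitz cohort densities bounded away from zero on $[0,1]$, a target of smoothness two, and $m\ge n$. The minimax $L^2$ risks then have the following orders.

| Observations per cohort | Risk |
|---|---|
| $J$ censuses, on a fixed common schedule | $n^{-1/2}+J^{-4/3}$ |
| One census, best design | $n^{-2/5}$ |
| Two censuses, best design | $n^{-2/5}$ |
| Three censuses, best design | $n^{-1/2}$ |
| Exact lifetimes | $n^{-1/2}$ |

Thus three well placed censuses achieve a rate for which a common life table needs order $n^{3/8}$ censuses. Our theorems also cover other degrees of smoothness and all cohort sizes.

The synchronized distribution is the one-dimensional Wasserstein barycenter. Its estimation from exact observations was studied by Panaretos and Zemel (2016) and Bigot et al. (2018). Bourarach, Heck and Patilea (2026) found its minimax Wasserstein risk for all $n\ge2$ and $m$, using unbiased Legendre projections and moment matching. Our rate for exact lifetimes is a density analogue of their result and serves as a benchmark.

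Peng et al. (2026) represented the barycenter through the binomial mixtures formed by the counts at each age. Lee and Kennedy (2026) obtained the pointwise minimax rate for a smooth binomial mixing density, following work of Vinayak et al. (2019) in Wasserstein loss. Our one-census estimate is their Legendre–Hahn series. Their lower bound does not cover our problem, in which the ages are known and chosen, and a cohort can be revisited.

For the ordinary mean of functional data, Cai and Yuan (2011) compared common and independent designs, and Berger and Holzmann (2025) showed that path smoothness matters for estimating derivatives on a common grid. In those problems the target is linear in the observed curves. Here it depends on their inverses. Our allocation of censuses to scales borrows from multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Rhee and Glynn, 2015). To our knowledge, the three-census statistic and the lower bounds for census designs are new.

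Section 2 describes the model and Section 3 the estimates. The rates are stated in Section 4, and the examples behind the lower bounds are constructed in Section 5. Section 6 contains concluding remarks. Proofs are in the Appendix.

## 2 Quantile synchronization from censuses

Let $f$ be a random density on $[0,1]$, with distribution function $F$, quantile function $Q=F^{-1}$ and quantile density $q=Q'=1/(f\circ Q)$. Put $Q_0=EQ$, $q_0=Eq$ and $F_0=Q_0^{-1}$. The *synchronized density* and *synchronized hazard rate* are
$$f_\oplus=F_0'=1/(q_0\circ F_0),\qquad \lambda_\oplus=f_\oplus/(1-F_0).$$

Fix $s\ge1$, $0<\beta\le1$ and $\Lambda>1$. Let $\mathcal P$ be the class of laws of $f$ that satisfy the following conditions.

**(A1)** Almost surely, $\Lambda^{-1}\le f\le\Lambda$ and $|f(x)-f(y)|\le\Lambda|x-y|^\beta$ on $[0,1]$.

**(A2)** $\|q_0\|_{C^s}\le\Lambda$.

Here the $C^s$ norm is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder seminorm of order $s-\lceil s\rceil+1$ of the last one. Under (A1), condition (A2) is equivalent to a $C^s$ bound on $f_\oplus$, up to the value of the constant. The case $s=2$ corresponds to (H4) of Zhang and Müller. The case $\beta=1$ is a version, uniform up to the endpoints, of the score bound in their (H1).

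The cohort densities $f_1,\dots,f_n$ are independent copies of $f$. Given $f_k$, cohort $k$ consists of $m$ independent lifetimes with density $f_k$ and empirical distribution function $\hat F_k$. A *census* of cohort $k$ at age $x$ reports $\hat F_k(x)$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. We study
$$\inf_{\text{design},\,\hat f_\oplus}\ \sup_{\mathcal P}\ E\|\hat f_\oplus-f_\oplus\|$$
in three settings.

- $R_\infty$ is this risk when all lifetimes are observed.
- $R_J^{\rm com}$ is the risk when the same $J$ nonrandom census ages are used for every cohort.
- $R_J$ is the risk with at most $J$ censuses per cohort. Each census may be chosen at random and may depend on all previous answers from all cohorts. The ages need not be chosen in increasing order.

Our upper bounds use only schedules drawn before the experiment begins. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s,\beta,\Lambda$.

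Counts are linked to synchronization by the substitution $t=F(x)$. For every bounded measurable $p$,
$$\langle p,q_0\rangle=E\int_0^1p(F(x))\,dx. \tag{1}$$
In particular, $F$ evaluated at an independent uniform age has density $q_0$. This is an integrated form of the representation of Peng et al. (2026).

## 3 Estimating the synchronized density from counts

Let $\Pi_K$ denote the polynomials of degree at most $K$. The orthonormal Legendre polynomials on $[0,1]$ are
$$L_j(t)=\sqrt{2j+1}\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i t^i .$$
For $p\in\Pi_m$, form $p^*$ by replacing $t^i$ with the ratio of falling factorials $(mt)_i/(m)_i$. This is the unique element of $\Pi_m$ such that
$$E\,p^*(B/m)=p(t)\quad\text{for } B\sim{\rm Bin}(m,t),\ 0\le t\le 1. \tag{2}$$
The $L_j^*$ are Hahn polynomials. They satisfy
$$\frac1{m+1}\sum_{i=0}^mL_j^*(i/m)L_l^*(i/m)=\mu_j1\{j=l\},\qquad \mu_j=\prod_{i=1}^j\frac{m+1+i}{m+1-i}; \tag{3}$$
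see Derriennic (1981, Theorem III.3) and Lee and Kennedy (2026, Section 4).

With exact lifetimes and $1\le K\le m$, put
$$\hat q=\sum_{j=0}^K\Big\{\frac1n\sum_{k=1}^n\int_0^1L_j^*(\hat F_k(x))\,dx\Big\}L_j. \tag{4}$$
By (1) and (2), this is unbiased for the projection of $q_0$ on $\Pi_K$.

With *one census*, replace each integral by the value of its integrand at a uniform age, drawn independently for each cohort. With a *common schedule*, use the ages $i/(J+1)$, $1\le i\le J$, place each death independently and uniformly in its interval, and apply (4).

The following observation motivates the use of *three censuses*. For smooth $f$,
$$q(t)=q(0)-\int_0^1\frac{f'(x)}{f(x)^2}\,1\{F(x)\le t\}\,dx .$$
The integrand involves only $F,F',F''$ at one age, and no bandwidth appears. We now construct a counterpart of this formula that is exact for three noisy counts.

Let $x(u)=\sin^2(u/2)$ on $[0,\pi]$, extended by $0$ on the left and $1$ on the right. Put $\nu_j=j+1/2$. Stieltjes' formula (Szegő, 1975, §8.21) gives a bounded sequence $\alpha_j$ such that, for $j\ge1$ and $0<u<\pi$,
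$$\big|L_j(x(u))-\alpha_j(\sin u)^{-1/2}\cos(\nu_ju-\pi/4)\big|\le Cj^{-1}(\sin u)^{-3/2}. \tag{5}$$
Say that $j$ has level $l$ if $2^l\le j<2^{l+1}$, and put $\delta=\delta_l=2^{-l}/(6\Lambda^2)$. For one cohort define
$$\hat\Theta(u)=2\arcsin\sqrt{\hat F(x(u))},\qquad \hat d(u)=\hat\Theta(u+\delta)-\hat\Theta(u).$$
For $j$ of level $l$, set
$$G_j(u)=b_j(u)\,\frac{\sin\{\nu_j\hat\Theta(u)-\pi/4+\nu_j\hat d(u)/2\}}{2\sin\{\nu_j\hat d(u)/2\}},\qquad b_j(u)=\frac{\alpha_j\,x'(u)}{\{\sin\hat\Theta(u)\}^{1/2}},$$
provided that
$$\delta\le u\le\pi-2\delta,\qquad \frac{\delta}{3\Lambda^2}\le\hat d(u)\le3\Lambda^2\delta,\qquad \sin\hat\Theta(u)\ge\frac{\sin u}{2\Lambda}. \tag{6}$$
Otherwise set $G_j(u)=0$. The statistic
$$Z_j(u)=x'(u)L_j(\hat F(x(u)))-G_j(u)+G_j(u-\delta)$$
uses only the censuses at $x(u-\delta)$, $x(u)$ and $x(u+\delta)$. The two $G_j$ terms have the same integral. Hence, for every set of lifetimes,
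$$\int_0^\pi Z_j(u)\,du=\int_0^1L_j(\hat F(x))\,dx=:M_j. \tag{7}$$

Draw $u$ uniformly on $[0,\pi]$. Independently draw a level $0\le l\le\log_2K$ with probability $p_l$ proportional to
$$a_l=2^{l(1/2-\beta)}+2^{-l/4}+2^lm^{-1/2}.$$
Take the three corresponding censuses, and estimate $M_j$, $1\le j\le K$, by
$$\hat M_j=\pi p_l^{-1}Z_j(u)\,1\{j\text{ has level }l\}.$$
Put $\hat M_0=M_0=1$. With $J\ge3$ censuses, average $\lfloor J/3\rfloor$ independent repetitions in each cohort. Then replace the integral in (4) by $\sum_{i\le j}\langle L_j^*,L_i\rangle\hat M_i$.

For every design, the last step converts $\hat q$ to a density. Define
$$\mathcal Q=\Big\{g:\ \|g\|_{C^s}\le\Lambda,\ g\ge\Lambda^{-1},\ \int_0^1 g=1\Big\},\qquad |g|_K=\sup_{0\neq p\in\Pi_K}\frac{|\langle g,p\rangle|}{\|p\|+\|p'\|/K}.$$
The set $\mathcal Q$ is compact in the sup norm and contains $q_0$. Let $\check q$ be a measurable minimizer of $|\hat q-g|_K$ over $g\in\mathcal Q$. The estimate $\hat f_\oplus$ is the density on $[0,1]$ with quantile density $\check q$.

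## 4 Minimax results

For $k\ge1$ put
$$\Gamma(k)=\min\Big\{m,\sqrt{m\log(1+k^2/m)}\Big\},\qquad \rho(k)=n^{-1/2}+\Gamma(k)^{-s}.$$
Here $k$ measures the resolution that a design can support, and $\Gamma(k)$ is what remains after binomial smoothing. In particular, $\Gamma(k)\asymp k$ when $k^2\le m$.

**Theorem 1.** Under (A1) and (A2), for all $n,m\ge1$,
$$R_1\asymp R_2\asymp\rho\big(n^{1/(2s+1)}\big).$$
If $\beta\ne1/2$, then for all $J\ge3$,
$$R_J\asymp\rho(k_J),\qquad k_J=\min\big\{n,\ (nJm)^{1/(2s+2)},\ (nJ)^{1/(2s+1-2\beta)}\big\}.$$
If $\beta=1/2$ and $J\ge3$, then $\rho(k_J)\lesssim R_J\lesssim\rho(k_J)\log(2n)$.

Thus a second census never improves the order of the risk. Since $\Gamma(k)\le k$, we always have $R_2\gtrsim n^{-s/(2s+1)}$. This is the rate of ordinary density estimation from only $n$ observations.

**Theorem 2.** Under (A1) and (A2), for all $n,m,J\ge1$,
$$R_\infty\asymp\rho_\infty:=n^{-1/2}+\{m\log(2n)\}^{-s/2}+m^{-s},$$
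$$R_J^{\rm com}\asymp\rho_\infty+J^{-(1+\beta)s/(s+1)}.$$
Equally spaced ages attain the second rate.

For $\beta>1/2$ and $J\ge3$, Theorem 1 simplifies to
$$R_J\asymp\rho_\infty+\{m\log(2+nJ/m^s)\}^{-s/2}. \tag{8}$$
In this case three censuses give the rate $n^{-1/2}$ exactly when $m\gtrsim n^{1/s}$. For every $m$, their risk is at most of order $\{\log(2n)\}^{s/2}R_\infty$.

The threshold $\beta=1/2$ cannot be lowered. If $\beta<1/2$ and $m\ge n^{1/s}$, the rate $n^{-1/2}$ is attainable exactly when $J\gtrsim n^{(1-2\beta)/(2s)}$.

**Corollary.** Theorems 1 and 2 also hold for estimating $\lambda_\oplus$ in $L^2[0,x_0]$, for any fixed $x_0\in[0.9,1)$. The constants then depend on $x_0$ as well.

## 5 Least favorable examples

Fix a smooth $g$ with $g(0)=g(1)=0$ and $g=1$ on $\mathcal M=[1/4,3/4]$. Fix a smooth probability density $\phi$ supported in $(0,1)$. The constants $c_1,c_2>0$ below are small.

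To generate a cohort, draw a number $\theta\in[0,c_1]$ and a small smooth function $\xi$ supported in $\mathcal M$. Then draw $V_1,\dots,V_m$ independently from the density $1+\theta g'$, and take the lifetimes $V_i+\xi(V_i)$. If $Q_\theta$ is the quantile function of $1+\theta g'$, the cohort has quantile function
$$Q(t)=Q_\theta(t)+\xi(t-\theta). \tag{9}$$
Thus $\theta$ changes the quantile levels at which the features of $\xi$ occur, while leaving the density on $\mathcal M$ unchanged.

In the first three examples, $h>0$ and the integer $r\ge1$ satisfy $rh\le c_1$, and
$$I\sim{\rm Bin}(r,1/2),\qquad\theta=hI,\qquad\tau=(-1)^I.$$
Let $N=\lfloor1/(6rh)\rfloor$. For $b=1,\dots,2rN$, cell $b$ is the interval $1/3+h[b-1,b)$. It carries the bump $\phi_b(t)=\phi\{(t-1/3)/h-b+1\}$. For $\omega\in\{-1,1\}^N$ put
$$\varepsilon_b=(-1)^b\omega_{\lceil b/(2r)\rceil},\qquad a=c_2h^s,\qquad\psi_\omega=ah\sum_b\varepsilon_b\phi_b .$$

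*Example 1 (exact lifetimes).* Take $\xi=\tau\psi_\omega$. The synchronized density retains the signs $\omega$, but the data obscure them because the parity $\tau$ is hard to infer.

*Example 2 (two censuses).* Fix a small smooth function $v$ that is positive in the interior of $\mathcal M$ and zero elsewhere. Fix a nonzero smooth $\chi:\mathbb R^2\to[0,1]$ supported in $(-1,1)^2$. Let $U=(U_1,U_2)$ be uniform on this square and independent of $I$. Take
$$\xi(t)=v(t)(U_1+U_2t)+\tau\chi(U)\psi_\omega(t).$$
The two random warping parameters mask the signal at any two ages, however close together.

*Example 3 ($J$ censuses).* Put $\bar a=c_2h^\beta\ge a$ and take $\xi=\bar ah\sum_b\sigma_b\phi_b$. Given $I$, the signs $\sigma_b\in\{-1,1\}$ are independent with means $\tau\varepsilon_ba/\bar a$. A census then examines at most one weakly biased sign.

*Example 4 (common schedule).* Let $\Delta=c/J$ and $h=\Delta^{(1+\beta)/(s+1)}$. Choose $c$ so small that $\Delta\le h\le c_1$ and $\lfloor1/(3\Delta)\rfloor\ge2J$. Place $\lfloor1/(3\Delta)\rfloor$ disjoint intervals $[t_b,t_b+\Delta)$ in $[1/3,2/3]$. Retain those that contain no census age, which are at least half of them. With signs $\sigma_b$ to be chosen, sum over the retained intervals to form
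$$\xi_0(t)=c_2\Delta^{1+\beta}\sum_b\sigma_b\,\phi\{(t-t_b)/\Delta\}.$$
Let $\theta$ have density $w(t)=\phi(t/h)/h$. The two populations with $\xi=\xi_0$ and $\xi=-\xi_0$ produce identical life tables, because the increasing maps ${\rm id}\pm\xi_0$ fix every census age.

## 6 Discussion and concluding remarks

Under (A1) and (A2), the timing of the censuses can matter more than their number. A fixed common schedule of bounded length is inconsistent in the minimax sense even when $n,m\to\infty$, whereas one randomized census per cohort is consistent.

Our rates concern $L^2$ loss. For comparison with the sup norm rate $n^{-1/3}$ of Zhang and Müller, take $s=2$, $\beta=1$ and $m\ge\sqrt n$. On a $C^2$ ball one has $\|g\|_\infty\lesssim\|g\|^{4/5}$, so the three-census estimate has sup norm error $O_p(n^{-2/5})$ on our class. We do not claim that this sup norm rate is optimal.

The designs use knowledge of $s,\beta,\Lambda$, and a logarithmic gap remains at $\beta=1/2$. Condition (A1) excludes densities that vanish at the oldest ages. Finally, the constants have not been optimized, so the theorems do not say that three counts would be adequate for an experiment with 54 cages.

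## APPENDIX: PROOFS AND AUXILIARY RESULTS

Write $A=K^2/m$. The constants in (3) are increasing in $j$ and satisfy
$$\mu_j\le e^{6j^2/m}.$$
For $j\le m/2$ this holds because the $i$th factor is at most $e^{4i/m}$. For $j>m/2$, use $\mu_j\le\binom{2m+1}m\le4^m$.

We also have, for each fixed $\kappa>1/(2s)$,
$$\rho(n^\kappa)\asymp\rho_\infty. \tag{10}$$
Indeed, $\log(1+n^{2\kappa}/m)\lesssim\log(2n)$ always, and the reverse inequality holds when $m\le n^{1/s}$. When $m>n^{1/s}$, both sides of (10) are of order $n^{-1/2}$.

### Upper bounds

The first lemma is an $L^2$ relative of the inequality of Coppersmith and Rivlin (1992).

**Lemma 1.** If $K=1$ or $K\le m/8$, then $\|p^*\|\lesssim e^{CA}\|p\|$ for $p\in\Pi_K$.

*Proof.* For $K=1$ we have $p^*=p$. Otherwise let $\epsilon=16K^2/m^2\le1/4$. Compare $p^*(t)$, for $t\in[\epsilon,1-\epsilon]$, with its value at the next grid point $i/m$ in the direction of $1/2$. This grid point also lies in $[\epsilon,1-\epsilon]$. By Cauchy–Schwarz,
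$$\int_\epsilon^{1-\epsilon}(p^*)^2\le\frac4m\sum_{i=0}^mp^*(i/m)^2+\frac2{m^2}\int_\epsilon^{1-\epsilon}\{(p^*)'\}^2\le8\mu_K\|p\|^2+\frac12\|p^*\|^2 .$$
The last step uses (3), the bound $t(1-t)\ge\epsilon/2$, and the Legendre inequality $\int t(1-t)(P')^2\le K(K+1)\|P\|^2$ for $P\in\Pi_K$.

For $t\le\epsilon$, put $y=mt\le16A$. We have $|(y)_i|\le(y+i)^i\le i!\,e^{y+i}$ and $(m)_i\ge(m/e)^i$. Hence, for $j\le K$,
$$\frac{|L_j^*(t)|}{\sqrt{2j+1}}\le\sum_{i\ge0}\frac{(2K)^{2i}}{(i!)^2}\,i!\,e^{y+i}\Big(\frac em\Big)^i\le e^{CA}.$$
It follows that $\int_0^\epsilon(p^*)^2\le\epsilon(K+1)^2e^{CA}\|p\|^2\le64A^2e^{CA}\|p\|^2$. By uniqueness in (2), the map $p\mapsto p^*$ commutes with reflection about $1/2$, so the same bound holds on $[1-\epsilon,1]$. Adding the three bounds proves the lemma. ∎

**Lemma 2.** Let $q$ be the quantile density of a fixed density satisfying (A1). Let $\hat F$ be based on $m$ draws from a distribution with support $[0,1]$ and quantile density $\bar q$, where $\|\bar q-q\|_\infty\le\eta$. Then, for $K\le m$,
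$$\sum_{j=0}^KE\Big\{\int_0^1L_j^*(\hat F(x))\,dx\Big\}^2\lesssim1+e^{CA}(K^{-\beta}+\eta^2).$$

*Proof.* Represent the order statistics $X_{(i)}$ by uniform order statistics $U_{(i)}$. In both sequences, add the values $0$ and $1$ at the indices $0$ and $m+1$. Put
$$D_i=(m+1)(X_{(i+1)}-X_{(i)}),\qquad S_i=(m+1)(U_{(i+1)}-U_{(i)}).$$
The integral in the lemma equals $(m+1)^{-1}\sum_{i=0}^mL_j^*(i/m)D_i$.

Since $q$ is $\beta$-Hölder, Jackson's theorem gives $p\in\Pi_d$, with $d=\lfloor\sqrt m\rfloor$, such that $\|p-q\|_\infty\lesssim m^{-\beta/2}$. Write
$$D_i=p(i/m)+q(i/m)(S_i-1)+e_i .$$
The remainder satisfies
$$|e_i|\lesssim m^{-\beta/2}+S_i\big(\eta+|U_{(i)}-i/m|^\beta+|U_{(i+1)}-i/m|^\beta\big).$$
The fourth moment of $S_i$ is bounded, and those of the two deviations from $i/m$ are $O(m^{-2})$. Thus $Ee_i^2\lesssim m^{-\beta}+\eta^2$.

We bound the contributions of the three terms using (3) and Bessel's inequality.

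- The first is orthogonal on the grid to $L_j^*$ for $j>d$, and contributes at most $\mu_d\|p\|_\infty^2\lesssim1$.
- The covariance matrix of $(S_i)$ has entries $[(m+1)1\{i=i'\}-1]/(m+2)$ and is at most the identity. So the second contributes $O(\mu_KK/m)$.
- The third contributes $O\{\mu_K(m^{-\beta}+\eta^2)\}$.

Finally, $K/m+m^{-\beta}\le(1+A)K^{-\beta}$. ∎

**Lemma 3.** Under (A1), for $j$ of level $l$ and $\delta=\delta_l$,
$$\int_0^\pi EZ_j(u)^2\,du\lesssim\delta^{2\beta}+\delta^2\log(1/\delta)+\frac1{m\delta}.$$

*Proof.* Condition on $f$. Under (6), $\nu_j\hat d(u)/2\in[c,1/2]$. Hence $|G_j(u)|\lesssim|\sin u|^{1/2}$ in all cases. Also $L_j^2\le2j+1\lesssim1/\delta$. So $Z_j(u)^2\lesssim\delta$ within distance $2\delta$ of the endpoints, and this region contributes $O(\delta^2)$.

Fix $u\in[2\delta,\pi-2\delta]$ and put $\sigma=\sin u\gtrsim\delta$. Define $\Theta$ and $d$ from $F$ as $\hat\Theta$ and $\hat d$ were defined from $\hat F$. Then
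$$\Theta'(u)=f(x(u))\,\frac{\sin u}{\sin\Theta(u)}.$$
The second factor lies in $[\Lambda^{-1},\Lambda]$, and its logarithmic derivative is $O(1/\sigma)$ on $[u-\delta,u+\delta]$. Consequently $d(u)$ and $d(u-\delta)$ lie in $[\Lambda^{-2}\delta,\Lambda^2\delta]$, and
$$|d(u)-d(u-\delta)|\lesssim\delta(\delta^\beta+\delta/\sigma). \tag{11}$$

The three census ages divide $[0,1]$ into four intervals, each of probability at least $c\delta\sigma$. Let $\eta$ be the largest relative error of their empirical frequencies. Then
$$E\eta^2\lesssim1/(m\delta\sigma). \tag{12}$$
If $P_1,P_2,P_3$ are the probabilities before, between and after two ages, the corresponding increment of $\Theta$ equals
$$P_2\int_0^1\{(P_1+yP_2)(P_3+(1-y)P_2)\}^{-1/2}\,dy .$$
The same formula gives the increment of $\hat\Theta$ from the empirical frequencies.

Suppose first that $\eta\le1/2$. At both $u$ and $u-\delta$ we then have
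$$\frac{1-\eta}{1+\eta}\le\frac{\hat d}{d}\le\frac{1+\eta}{1-\eta},\qquad1-\eta\le\frac{\sin\hat\Theta}{\sin\Theta}\le1+\eta,$$
so (6) holds at both points. Put $\zeta=\nu_j\hat\Theta(u)-\pi/4$, $z_+=\nu_j\hat d(u)/2$ and $z_-=\nu_j\hat d(u-\delta)/2$. The trigonometric factors of $G_j(u)$ and $G_j(u-\delta)$ differ by
$$\frac{\sin(\zeta+z_+)}{2\sin z_+}-\frac{\sin(\zeta-z_-)}{2\sin z_-}=\cos\zeta+\frac{\sin\zeta}2(\cot z_+-\cot z_-).$$
After multiplication by $b_j(u)$, the term $\cos\zeta$ cancels the leading term of $x'(u)L_j(\hat F(x(u)))$ given by (5).

The remainder from (5) contributes $O(\delta\sigma^{-1/2})$ to $Z_j(u)$. So does the difference $b_j(u)-b_j(u-\delta)$. By (11) and $z_\pm\in[c,1/2]$,
$$|\cot z_+-\cot z_-|\lesssim\delta^\beta+\delta/\sigma+\eta.$$
Since $|b_j(u)|\lesssim\sigma^{1/2}$, we obtain
$$Z_j(u)^2\lesssim\sigma\delta^{2\beta}+\delta^2/\sigma+\sigma\eta^2. \tag{13}$$

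If $\eta>1/2$ but $\sin\hat\Theta(u)\ge\sigma/(2\Lambda)$, then (5) gives $Z_j(u)^2\lesssim\sigma$, and (13) still holds.

In the remaining case, either $\hat F(x(u))$ or $1-\hat F(x(u))$ is less than half its mean. By Chebyshev's inequality this has probability $O\{1/(m\sigma^2)\}$. On this event $Z_j(u)^2\lesssim\sigma^2/\delta$.

Together with (12), these bounds give $EZ_j(u)^2\lesssim\delta^{2\beta}+\delta^2/\sigma+1/(m\delta)$. Integration over $u$ completes the proof. ∎

**Lemma 4.** If $g_1,g_2\in\mathcal Q$ are the quantile densities of $f_1,f_2$, then
$$\|f_1-f_2\|\asymp\|g_1-g_2\|\lesssim|g_1-g_2|_K+K^{-s}.$$

*Proof.* The $g_i$ are uniformly Lipschitz and bounded above and below. We have $f_i=1/(g_i\circ F_i)$ and
$$\|F_1-F_2\|_\infty\le\Lambda\|Q_1-Q_2\|_\infty\le\Lambda\|g_1-g_2\|.$$
A change of variables gives $\|f_1-f_2\|\lesssim\|g_1-g_2\|$. Interchanging densities and quantile densities gives the converse.

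Let $g=g_1-g_2$. The simultaneous form of Jackson's theorem (DeVore and Lorentz, 1993, Chapter 8; mollify first if $s=1$) gives $p\in\Pi_K$ with
$$\|g-p\|_\infty+K^{-1}\|g'-p'\|_\infty\lesssim K^{-s}.$$
Taylor expansion on intervals of length $1/K$ gives $\|g'\|\lesssim K\|g\|+K^{1-s}$. Hence
$$\|g\|^2=\langle g,p\rangle+\langle g,g-p\rangle\lesssim|g|_K(\|g\|+K^{-s})+K^{-s}\|g\|,$$
which implies the last assertion. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Since $|\check q-q_0|_K\le2|\hat q-q_0|_K$, Lemma 4 gives
$$E\|\hat f_\oplus-f_\oplus\|\lesssim\{E\|\hat q-E\hat q\|^2\}^{1/2}+|E\hat q-q_0|_K+K^{-s}. \tag{14}$$
By (1), (2) and (7), the middle term is zero except for the common schedule. For each of the other designs we show that
$$E\|\hat q-E\hat q\|^2\lesssim n^{-1}+e^{CA}W \tag{15}$$
with a suitable $W$.

For exact lifetimes, Lemma 2 gives $W=K^{-\beta}/n$.

For one census, the count is a binomial mixture with mixing density $q_0\le\Lambda$. Each value therefore has probability at most $\Lambda/(m+1)$, and (3) gives $W=K/n$.

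For one triple of censuses, Lemma 3 bounds the sum of $\int EZ_j^2$ over level $l$ by $Ca_l^2$. If $\beta\ne1/2$, it follows that
$$\sum_{j=1}^KE\hat M_j^2\lesssim\sum_l\frac{a_l^2}{p_l}=\Big(\sum_la_l\Big)^2\lesssim1+K^{1-2\beta}+A. \tag{16}$$
Given the lifetimes, the $n\lfloor J/3\rfloor$ triples are independent, and the estimate has mean (4). The matrix $(\langle L_j^*,L_i\rangle)$ has operator norm $O(e^{CA})$ by Lemma 1. Using Lemma 2 and $e^{CA}\lesssim1+Ae^{CA}$, we obtain (15) with
$$W=\frac{K^{-\beta}}n+\frac{K^{1-2\beta}}{nJ}+\frac{K^2}{nJm}.$$

Each summand in these three expressions for $W$ has the form $K^{-2s}(K/k')^\gamma$ with $\gamma\ge1$. The values of $k'$ that occur are
$$n^{1/(2s-\beta)},\qquad n^{1/(2s+1)},\qquad(nJ)^{1/(2s+1-2\beta)},\qquad(nJm)^{1/(2s+2)}.$$
Let $k$ be the smallest value occurring for the design at hand. Take $K=\max\{1,\lfloor c\Gamma(k)\rfloor\}\asymp\Gamma(k)$, with $c\le1/8$ small.

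If $K>1$, then with $y=k^2/m$,
$$e^{CA}\le(1+y)^{1/4},\qquad K/k\le\{y^{-1}\log(1+y)\}^{1/2}\le(1+y)^{-1/4}.$$
Thus $e^{CA}W\lesssim K^{-2s}$, which is also clear if $K=1$. So (14) is $O(\rho(k))$, and (10) puts this in the stated form. When $\beta=1/2$, the bound (16) acquires a factor $\log^2(2K)\le\log^2(2n)$.

For the common schedule, the redistributed lifetimes form a sample from the histogram of $f$. By (A1), its quantile function and quantile density satisfy
$$\|\bar Q-Q\|_\infty\lesssim J^{-1-\beta},\qquad\|\bar q-q\|_\infty\lesssim J^{-\beta}.$$
Let $K$ be the smaller of the degree used for exact lifetimes and $\lfloor J^{(1+\beta)/(s+1)}\rfloor$. Since $K\le J$, Lemma 2 again gives (15) with $W=K^{-\beta}/n$. The bound $e^{CA}W\lesssim K^{-2s}$ persists when $K$ is reduced.

Since $\bar Q=Q$ at both endpoints, integration by parts gives
$$|E\hat q-q_0|_K\lesssim KJ^{-1-\beta}\le K^{-s}.$$
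The result now follows from (14). ∎

### Lower bounds

We use Le Cam's and Fano's inequalities and the Varshamov–Gilbert bound (Tsybakov, 2009, Chapter 2). By Lemma 4, it suffices to separate the functions $q_0$.

In Examples 1–3, let $Y$ record which lifetimes lie in $\mathcal M$, together with the values of all the other lifetimes. Put $z=E(\tau\mid Y)$. Neither $z$ nor the law of $Y$ depends on $\omega$.

**Lemma 5.** Choose $c_1$, $v$ and then $c_2$ sufficiently small. Then Examples 1–3 belong to $\mathcal P$. If $\omega,\omega'$ differ in $H$ coordinates, then
$$\|q_{0,\omega}-q_{0,\omega'}\|^2\gtrsim h^{2s}H/N .$$
Moreover, $z=0$ if $r>m$, and $E|z|\le2^{1-r}$ if $r=1$ or $4e\|g'\|^2mrh^2\le1$.

*Proof.* The $C^s$ norms of $Q_\theta'-1$ and $\psi_\omega'$ are $O(c_1)$ and $O(c_2)$. The $C^\beta$ norm of $\xi'$ is uniformly small. Also $E(\xi\mid I)=c_\chi\tau\psi_\omega$, where $c_\chi=E\chi(U)>0$ in Example 2 and $c_\chi=1$ otherwise. By (9),
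$$q_{0,\omega}(t)=EQ_\theta'(t)+c_\chi E\{\tau\psi_\omega'(t-\theta)\}.$$
Conditions (A1) and (A2) follow.

For $(2i-1)r<b\le2ir$ and $0\le I\le r$, we have $(-1)^I\varepsilon_{b-I}=(-1)^b\omega_i$. On each of these $r$ cells, the last expectation therefore equals $(-1)^b\omega_iah\phi_b'$. Every differing coordinate contributes at least $ca^2rh\asymp h^{2s}/N$ to the squared distance.

Relative to $\theta=0$, the likelihood of $Y$ is $\mathcal L_\theta=\prod_i\{1+\theta g'(V_i)\}$. Under $\theta=0$, the product $\mathcal L_\theta\mathcal L_{\theta'}$ has mean $(1+\|g'\|^2\theta\theta')^m$. Also $E\tau\theta^j=0$ for $j<r$, since this is a multiple of an $r$th finite difference.

The number $E|z|$ is the $L^1$ norm of $E_I(\tau\mathcal L_\theta)$. Bounding it by the $L^2$ norm gives
$$(E|z|)^2\le\sum_{j=r}^m\binom mj\|g'\|^{2j}(rh)^{2j}\le\sum_{j=r}^m(e\|g'\|^2mrh^2)^j .$$
Together with $|z|\le1$, this proves the remaining claims. ∎

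**Lemma 6.** In Example 2, let $J\le2$ and $D=h^{2s}$. In Example 3, assume $mh\ge\log(1/h)$ and let $D=J\min\{h^{2s-2\beta},mh^{2s+1}\}$. For every adaptive design, there is a law $P_*$, not depending on $\omega$, such that the laws $P_\omega$ of the observations satisfy
$${\rm KL}(P_\omega,P_*)\lesssim nD\min\{1,\,2^{-r/2}+D\}.$$

*Proof.* We reveal additional information, which can only increase the divergence. The reference law treats the cohorts independently and uses the same design.

The likelihood ratio of the full record is then the product of the $n$ cohort ratios. Given the randomization and all other cohorts, the questions put to one cohort follow a deterministic adaptive strategy. It therefore suffices to prove the bound for $n=1$, uniformly over such strategies.

*Example 2.* Reveal all the $V_i$. The posterior mean of $\tau$ is then $z$, and $U$ remains uniform and independent of $\tau$. Answer a census at $x$ with $t=({\rm id}+\xi)^{-1}(x)$, which determines the count. Repeated ages, and ages outside the interior of $\mathcal M$, add no information. We may thus assume two distinct interior ages $x_1,x_2$, with answers $t_1\ne t_2$.

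Let $\mathbf u,\mathbf e\in\mathbb R^2$ be the coefficient vectors of the affine functions whose values at $t_i$ are $(x_i-t_i)/v(t_i)$ and $\psi_\omega(t_i)/v(t_i)$, respectively. The function $\psi_\omega/v$ is supported in $[1/3,2/3]$, and both it and its derivative are $O(a)$. Hence $|\mathbf e|\lesssim a$, uniformly in $t_1,t_2$.

The equations $t_i+\xi(t_i)=x_i$ are equivalent to
$$U+\tau\chi(U)\mathbf e=\mathbf u. \tag{17}$$
Regard $\tau$ as a parameter in $[-1,1]$. For small $c_2$, the left side is a diffeomorphism in $U$ that is the identity off the support of $\chi$. So (17) has a unique solution $U(\tau)$, which lies in the square exactly when $\mathbf u$ does.

By implicit differentiation, the density of $(t_1,t_2)$ given $\tau$ is
$$\frac{1\{\mathbf u\in(-1,1)^2\}}{4v(t_1)v(t_2)|t_2-t_1|}\cdot\frac{\{1+\xi'(t_1)\}\{1+\xi'(t_2)\}}{1+\tau\,\mathbf e\cdot\nabla\chi(U)}\bigg|_{U=U(\tau)}. \tag{18}$$
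The change of variables can be made in two steps, $(U_1,U_2)\to(t_1,U_2)\to(t_1,t_2)$, with $t_1$ fixed in the second. Therefore (18) remains valid when $x_2$ depends measurably on $t_1$.

The first factor in (18) does not depend on $\tau$. By (17), $U'(\tau)=O(a)$ and $U''(\tau)=O(a^2)$. The second factor is bounded away from zero, and its first two derivatives in $\tau$ are $O(a)$ and $O(a^2)$.

For the reference law, keep the law of the $V_i$ and use $\tau=0$ in (18). The ratio of (18) to its reference value is $1+\tau\ell+O(a^2)$, with $|\ell|\lesssim a$ uniformly. Averaging over $\tau=\pm1$ gives $1+z\ell+O(a^2)$. The chi-squared divergence is therefore $O(a^2Ez^2+a^4)$.

In the applications below, $r=1$ or $4e\|g'\|^2mrh^2\le1$; we take this condition from Lemma 5 as part of the hypothesis of the present lemma, in both examples. Then $Ez^2\le2^{1-r}$, and the claim for Example 2 follows.

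*Example 3.* Initially reveal the cell containing each lifetime, and the values of all lifetimes outside the cells. This information has a law free of $\omega$, and the posterior mean of $\tau$ is again $z$. When a census falls in cell $b$, reveal all $N_b$ lifetimes in that cell.

Condition on the initial information. Let $P_b^\pm$ be the laws of these lifetimes given $\sigma_b=\pm1$, and put $P_b=(P_b^++P_b^-)/2$. Given $\tau$, the cells are independent with laws $(1+\tau\varepsilon_b\ell_b)P_b$, where
$$\ell_b=\frac a{\bar a}\,\frac{dP_b^+-dP_b^-}{dP_b^++dP_b^-},\qquad|\ell_b|\le1.$$
For one lifetime, the squared Hellinger distance between the two signs is $O(\bar a^2)$. By subadditivity,
$$\iota:=\max_b\int\ell_b^2\,dP_b\lesssim(a/\bar a)^2\min\{1,\bar a^2\max_bN_b\}.$$
Each $N_b$ is ${\rm Bin}(m,h)$, and $mh\ge\log(1/h)$. Chernoff's bound gives $E\max_bN_b^2\lesssim(mh)^2$. Hence $J(E\iota^2)^{1/2}\lesssim D$.

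Under the reference law, let the cells be independent with laws $P_b$. Let $z_i$ be the posterior mean of $\tau$ under $P_\omega$ after $i$ cells have been revealed, so that $z_0=z$. The next cell has conditional law $(1+z_i\varepsilon_b\ell_b)P_b$. It contributes at most $z_i^2\iota$ to the divergence.

By Bayes' formula,
$$z_{i+1}-z_i=\frac{(1-z_i^2)\varepsilon_b\ell_b}{1+z_i\varepsilon_b\ell_b}.$$
This martingale increment has conditional second moment at most $(1-|z_i|)(1+|z_i|)^2\iota\le2\iota$. Given the initial information, it follows that $Ez_i^2\le\min\{1,z^2+2i\iota\}$.

The chain rule now bounds the divergence by
$$E\min\{J\iota,\ J\iota z^2+J^2\iota^2\}.$$
Cauchy–Schwarz and $Ez^4\le E|z|\le2^{1-r}$ finish the proof. ∎

*Proof of the lower bounds in Theorem 2.* First take $\theta=0$ and $\xi(t)=c_2\sigma\phi(3t-1)$, where the random sign $\sigma$ has mean $\pm n^{-1/2}/2$. Even if the $n$ signs are observed, the divergence between the two hypotheses is bounded. Hence $R_\infty\gtrsim n^{-1/2}$.

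Next use Example 1 with $\omega=\pm(1,\dots,1)$ and
$$r=\min\{m+1,\lceil\log_2(4n)\rceil\},\qquad h=c(mr)^{-1/2}.$$
For small $c$, both $rh\le c_1$ and $4e\|g'\|^2mrh^2\le1$ hold. Given $Y$, the two hypotheses mix the same two laws, with the weights $(1\pm z)/2$ interchanged. The total variation distance for $n$ cohorts is thus at most $nE|z|\le1/2$. By Lemma 5, $R_\infty\gtrsim(mr)^{-s/2}$.

This proves $R_\infty\gtrsim\rho_\infty$. The bound applies to every census design as well, since counts can be computed from lifetimes.

In Example 4, $q_0=EQ_\theta'\pm\xi_0*w'$. The $C^\beta$ norm of $\xi_0'$ is $O(c_2)$, and
$$\|\xi_0*w'\|_{C^s}\lesssim c_2\Delta^{1+\beta}h^{-1-s}=c_2.$$
So both populations belong to $\mathcal P$.

Since $\Delta\le h$, each number $\int\phi\{(t-t_b)/\Delta\}e^{\mathrm it/h}dt$ has modulus at least $\Delta\cos1$. Choose the $\sigma_b$ as the signs of their real parts or of their imaginary parts, whichever have the larger sum of absolute values. There are at least $c/\Delta$ terms, so
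$$\Big|\int\xi_0(t)e^{\mathrm it/h}dt\Big|\gtrsim\Delta^{1+\beta}.$$
Also $|\int w'(t)e^{\mathrm it/h}dt|\ge h^{-1}\cos1$. The convolution $\xi_0*w'$ is supported in $[0,1]$, so its norm is at least the product of these two moduli. Hence
$$\|\xi_0*w'\|\gtrsim\Delta^{1+\beta}/h=h^s\asymp J^{-(1+\beta)s/(s+1)}.$$
The two populations give the same life tables, which completes the proof. ∎

*Proof of the lower bounds in Theorem 1.* For $J\le2$, use Example 2 and put $k=n^{1/(2s+1)}$. For $J\ge3$, use Example 3 and put
$$k=\min\{(nJm)^{1/(2s+2)},(nJ)^{1/(2s+1-2\beta)}\}.$$
Since $R_J\gtrsim\rho_\infty\asymp\rho(n)$, it suffices to show $R_J\gtrsim\Gamma(k)^{-s}$. In both cases $nDh\le(kh)^\gamma$ for some $\gamma\in[1,2s+2]$.

For small $c_1$, the integer $N\asymp1/(rh)$ is large. There are at least $2^{N/8}$ sign vectors at mutual Hamming distance at least $N/8$. Lemmas 5 and 6 and Fano's inequality give $R_J\gtrsim h^s$, provided that their conditions hold and
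$$r(kh)^\gamma\min\{1,2^{-r/2}+D\}\le c_3, \tag{19}$$
where $c_3>0$ is a small constant.

We may assume that $m$ exceeds a large constant, chosen last, since otherwise the bound $m^{-s}$ suffices. Put $y=k^2/m$ and $\epsilon=1/(8s+8)$, and let $y_0$ be a large constant.

*Case 1: $y\le y_0$.* Take $r=1$ and $h=c/k$, with $c\le c_1$ so small that (19) holds. For large $m$ we have $mh\ge\log(1/h)$. Also $h^{-1}\asymp\Gamma(k)$.

*Case 2: $y_0<y\le m^\epsilon$.* If $n\le m$, then $\Gamma(k)^{-s}\lesssim m^{-1/2}\le n^{-1/2}$, and we are done. Otherwise take
$$r=\lceil2(s+2)\log_2y\rceil,\qquad h=(4e\|g'\|^2mr)^{-1/2}.$$
For large $m$, we have $rh\le c_1$ and $mh\ge\log(1/h)$. Moreover, $(kh)^\gamma\le y^{s+1}$ and $D\le y^{s+1}/(nh)$. The left side of (19) is therefore at most
$$r/y+Cr^{3/2}y^{2s+2}m^{-1/2}\lesssim\frac{\log y}y+\frac{(\log m)^{3/2}}{m^{1/4}}.$$
This is below $c_3$ when $y_0$ and $m$ are large. Again $h^{-1}\asymp\Gamma(k)$.

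*Case 3: $y>m^\epsilon$.* Then $y\ge k^{2\epsilon/(1+\epsilon)}$. Since $k\ge n^{1/(2s+2)}$, we get $\log(1+y)\gtrsim\log(2n)$. Thus $\Gamma(k)^{-s}\lesssim\rho_\infty$, and the bound for exact lifetimes suffices. ∎

*Proof of (8).* For $\beta>1/2$, (10) gives $\rho(k_J)\asymp\rho_\infty+\Gamma(k)^{-s}$ with $k=(nJm)^{1/(2s+2)}$. Here $k^2/m=(nJ/m^s)^{1/(s+1)}$. This yields (8) when $nJ\ge m^s$. Otherwise both sides are of order $n^{-1/2}$. ∎

*Proof of the Corollary.* For distributions with quantile density in $\mathcal Q$, we have $1-F(x_0)\ge(1-x_0)/\Lambda$. The formulas $\lambda=f/(1-F)$ and $f(x)=\lambda(x)\exp(-\int_0^x\lambda)$ then show that the $L^2[0,x_0]$ distances between densities and between hazard rates are comparable. This transfers the upper bounds.

Within each family used for a lower bound, the functions $Q_0$ coincide on $[3/4,1]$ and satisfy $Q_0(3/4)\le0.9$, provided the constants are small. The densities therefore differ only on $[0,x_0]$, and the lower bounds transfer as well. ∎
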